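\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\F}{\mathbf{F}_q}
\newcommand{\E}{\mathbf{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\allowdisplaybreaks

\title{Explicit Secure Multiplex Network Coding\\
against Adaptive Linear Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure multiplex network coding lets independent uniform messages hide one
another, so that no rate is spent on random bits. Linear precoders leak
information when the eavesdropper knows the precoder and may change the tapped
links within a coding block. Over every finite field we construct a
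deterministic bijective precoder, computable and invertible in polynomial time,
that is secure even when she chooses arbitrary linear observations adaptively.
Suppose that $n$ symbols are sent and $\mu$ are observed per time slot for $m$
slots, where $1\le\mu<n$ and $n$ is fixed. Then every collection of at most
$m(n-\mu)-O(\log^9m)$ message symbols, or linear combinations of them, leaks
superpolynomially little information. With a margin linear in $m$ the leakage
is exponentially small. For non-adaptive linear observations we show that field
inversion attains the least worst-case leakage of any bijective precoder, up to
a factor depending only on the field size.
\end{abstract}

\section{Introduction}\label{sec1}
Consider a multicast that delivers $n$ symbols of $\F$ per time slot by linear
network coding \cite{acly}. Secure network coding \cite{caiyeung} hides a
message from an eavesdropper, Eve, who taps $\mu$ links, and it pays $\mu$
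random symbols per slot for this. Secure multiplex coding \cite{kyo} avoids
the payment by sending several independent messages, each of which is hidden by
the others. Weakly and strongly secure network codes \cite{bhattad,harada}
rest on the same idea.

Matsumoto and Hayashi \cite{mh11} realized this idea without knowledge of the
network. They collect the $N=mn$ message symbols of $m$ slots into a vector $S$
and multiply it by a random invertible matrix. For each fixed $\mu m\times N$
matrix $B$ describing Eve's observation, the information leaked about $a$
message symbols is on average at most
\begin{equation}
\log\bigl(1+q^{a-m(n-\mu)}\bigr).\label{eq:mh}
\end{equation}
If the tapped links and the network coefficients stay constant during a block,
then only a few matrices $B$ occur, and one precoder works for all of them
\cite{mh11,mh17}. Rank-metric codes give explicit schemes for that case
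\cite{silva09,kmu}.

Shioji et~al.\ \cite{shioji} pointed out that the tapped links cannot be
expected to stay constant, and that the rank-metric scheme fails when they
vary. To cover varying links, \cite{mh11} assumes that $B$ is statistically
independent of the precoder. The earlier single-message bound in \cite{m10} is
also an average for fixed $B$. A precoder is public, however, and no linear one
can do without this assumption. Under a linear precoder each message symbol is
a sum of $m$ linear forms, one for each slot. In a suitable time-varying
network Eve learns it from a single observation per slot. So the precoder must
be nonlinear. Against nonlinear codes Eve may gain further by choosing each
link in the light of what she has already heard, see \cite{caihayashi}.

We shall remove the independence assumption by an explicit construction, and
allow Eve to be fully adaptive. The main result, Theorem~\ref{thm:main}, gives
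a permutation $\pi$ of $\F^N$ such that
\[
|\pi(V)\cap W|\ge(1-q^{-t})\,|V|\,|W|/q^N
\]
for \emph{all} affine subspaces $V,W$ of dimension at least $N/n$ whose
dimensions add up to at least $N+n^{O(1)}t\log^7(2N/t)$. In the application,
$V$ consists of the message vectors in which the protected part has a given
value, and $W$ consists of the transmitted vectors that agree with Eve's
observations. The scheme compares with earlier work as follows.
\begin{itemize}
\item Unlike \cite{mh11,mh17,silva09,kmu}, one fixed code is secure against
every time-varying and adaptive choice of linear observations. It does not
depend on the network, on $\mu$, or on how $S$ is divided into messages. It
works over $\mathbf{F}_2$, and the messages may be single bits. Our secrecy is
approximate. We assume that $S$ is uniform given its protected part, an
assumption that \cite{mh17} relaxes for constant links.
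\item Cheraghchi et~al.\ \cite{cds} used invertible affine extractors to
protect one message against linear observations. That code spends about $\mu$
random symbols per slot. Ours spends none. It protects all linear functions of
$S$ of admissible rank simultaneously, and for each of their values.
\item For any one surjective linear map $A$ of admissible rank,
$A\circ\pi^{-1}$ is an affine extractor. After Bourgain \cite{bourgain}, affine
extractors with negligible error were improved by Li and Zhong
\cite{lz24,lz26}, and by Doron and Goodman \cite{dg}, who reach entropy
$N^{4/5+\alpha}$ over $\mathbf{F}_2$ for every $\alpha>0$. We do not lower that
threshold. What is new is that one bijection serves every $A$, and that very
little entropy is lost. The usual way of lengthening the output
\cite{shaltiel,cds} leaves behind as much entropy as the underlying extractor
needs. For sources of linear dimension we leave behind only polylogarithmically
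many symbols, with negligible error.
\item For non-adaptive Eve, a much simpler precoder satisfies
Eq.~(\ref{eq:mh}) for every $B$, with the power of $q$ multiplied by $9$. We
prove a matching lower bound. For adaptive Eve we obtain the optimal rates and
a positive exponent, but not the exponent of Eq.~(\ref{eq:mh}).
\end{itemize}

Section~\ref{sec2} fixes the model and collects known tools.
Section~\ref{sec3} states the main theorem, describes the scheme, and proves
its security and the converse bounds. Section~\ref{sec4} concludes. The main
theorem is proved in the appendices.

\section{Preliminary}\label{sec2}
\subsection{Model of network coding}
A single source sends $X\in\F^N$, $N=mn$, in $m$ time slots, and the network
code lets every legitimate receiver recover $X$. The messages $S_1,\dots,S_T$
are concatenated into $S\in\F^N$, which is uniform unless stated otherwise. A
\emph{precoder} is a permutation $\pi$ of $\F^N$, and $X=\pi(S)$. The part to
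be protected is $AS$, where $A$ is an $a\times N$ matrix of rank $a$. A
collection $(S_i:i\in\mathcal I)$ of messages is the case in which $A$ is a
coordinate projection.

The network may have cycles, delays and time-varying coefficients. We use only
the fact that every symbol on a link is a linear form in $X$. Let $\mu$ be an
integer with $1\le\mu\le n-1$, and put $b=\mu m$.

\begin{definition}
In the \emph{adaptive model}, Eve knows the precoder and observes $b$ linear
forms in $X$. She chooses each form arbitrarily after seeing the values of the
earlier ones. In the \emph{non-adaptive model}, she knows the precoder, chooses
a $b\times N$ matrix $B$, and observes $BX$. Her observation is denoted by $Z$.
\end{definition}

Randomness that is independent of $S$, such as random network coefficients or
Eve's own coins, can be given to her and conditioned on. A form in the span of
the earlier ones can be replaced by a new form, which only helps her. So we
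assume that Eve is deterministic and that her forms are linearly independent.
Then, for each $z\in\F^b$, the set $W_z$ of vectors $x$ leading to $Z=z$ is an
affine subspace of dimension $N-b$. Its direction may depend on $z$.

Logarithms without a base, including those in entropy and mutual information,
are natural. \emph{Explicit} means computable by a deterministic algorithm in
time polynomial in $N$, for fixed $q$. Extension fields of degree $O(N)$ are
explicit \cite{shoup}, and we identify $\mathbf{F}_{q^e}$ with $\F^e$.

\subsection{Character sums and dimension expanders}
Fix a nontrivial additive character $\chi$ of $\F$. The mean of $\chi$ composed
with a linear form is $1$ if the form is zero and $0$ otherwise. So the
indicator of $v=v_0$ is the average of $\chi(\alpha\cdot(v-v_0))$ over
$\alpha$. A function on $\F^k$ of modulus at most $1$ is a combination of the
$q^k$ characters $\chi(\alpha\cdot v)$ with coefficients of modulus at most
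$1$. In particular, for a random vector $v$ and a set
$\mathcal B\subseteq\F^k$,
\begin{equation}
\Pr[v\in\mathcal B]\le|\mathcal B|q^{-k}
+\sum_{\alpha\ne0}|\E\chi(\alpha\cdot v)|.\label{eq:fourier}
\end{equation}

A bilinear form $\beta$ with independent uniform arguments satisfies
$\E\chi(\beta)=q^{-\rank\beta}$. The \emph{polar form} of a polynomial $f$ of
degree at most two is $\beta(h,h')=f(h+h')-f(h)-f(h')+f(0)$. If $U$ is an
affine space with direction $U_0$, then squaring the sum gives
\begin{equation}
|\E_U\chi(f)|\le q^{-\rank(\beta|U_0)/2},\label{eq:quad}
\end{equation}
where $\beta|U_0$ is the restriction to $U_0\times U_0$.

For $\nu\in\{2,3\}$ and $u\in\F^\ell$ with $\ell\ge\nu e$, let
$\mathrm{pr}_{\nu,e}(u)$ be the product in $\mathbf{F}_{q^e}$ of the first
$\nu$ blocks of length $e$ of $u$. If $u:U\to\F^\ell$ is affine and onto,
$\alpha\ne0$, and $f$ is a polynomial on $U$ of degree less than $\nu$, then
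\begin{equation}
|\E_U\chi(\alpha\cdot\mathrm{pr}_{\nu,e}(u)+f)|\le2q^{-e/2^\nu}.
\label{eq:prod}
\end{equation}
This is the argument of \cite{bns}. Take the $\nu$ blocks as part of an affine
coordinate system, fix the other coordinates, and apply the Cauchy--Schwarz
inequality once for each block. The $\nu$ differences annihilate $f$. So the
$2^\nu$-th power of the modulus of the mean is at most
$\E\chi(\alpha\cdot(h_1\cdots h_\nu))=\Pr[h_1\cdots h_{\nu-1}=0]\le2q^{-e}$.

We also need explicit dimension expanders.

\begin{theorem}[Bourgain--Yehudayoff \cite{by}, with \cite{ds}]\label{thm:by}
There are absolute constants $D$, $\ell_0$ and $\epsilon_0>0$ with the
following property. For every field and every $\ell\ge\ell_0$, one can
construct in polynomial time $\ell\times\ell$ matrices
$\Lambda_1,\dots,\Lambda_D$ such that
$\dim\sum_i\Lambda_iY\ge(1+\epsilon_0)\dim Y$ for every subspace $Y$ of
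dimension at most $\ell/2$.
\end{theorem}

\section{Construction of secure multiplex network coding}\label{sec3}
\subsection{Privacy amplification by one fixed permutation}
A random invertible matrix puts a \emph{given} pair of subspaces in general
position. The next theorem achieves a similar effect for all pairs with one
map. It takes the place of the privacy amplification theorem in \cite{mh11}.

\begin{theorem}\label{thm:main}
There is an absolute integer constant $C$ such that the following holds for
every prime power $q$. Let $N$, $n\ge2$ and $t$ be integers with
$\log_2(2N)\le t\le N$, and put
\begin{equation}
\lambda=\lceil\log_2(2N/t)\rceil,\qquad g=n^Ct\lambda^7.\label{eq:g}
\end{equation}
There is a permutation $\pi$ of $\F^N$, with $\pi$ and $\pi^{-1}$ explicit,
such that
\begin{equation}
|\pi(V)\cap W|\ge(1-q^{-t})\frac{|V|\,|W|}{q^N}\label{eq:main}
\end{equation}
for all affine subspaces $V,W\subseteq\F^N$ satisfying $\dim V\ge N/n$,
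$\dim W\ge N/n$ and $\dim V+\dim W\ge N+g$.
\end{theorem}

The proof is in Appendix~\ref{app:b}. A one-sided multiplicative bound like
Eq.~(\ref{eq:main}) survives adaptive querying, as Hoza and Lv \cite{hozalv}
observed in their work on decision trees. The separate conditions on the two
dimensions disappear if we accept a larger margin.

\begin{corollary}
There is an absolute constant $c>0$ such that, for all large $N$, an explicit
permutation with explicit inverse satisfies Eq.~(\ref{eq:main}) with
$t=\lceil N^c\rceil$ for all affine $V,W$ with $\dim V+\dim W\ge N+N^{1-c}$.
\end{corollary}

\noindent\emph{Proof.}
Take $c=1/(C+3)$ and $n=t$. Both dimensions are at least $N^{1-c}\ge N/n$, and
$g\le N^{1-c}$ for large $N$. \qed

\subsection{Description of the proposed scheme}
Write $N=M+d$, where $d$ is small. The precoder is built from a family of
invertible $M\times M$ matrices $L_y$, indexed by $y\in\F^d$, and a nonlinear
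function $\xi:\F^M\to\F^d$. For $(s,s')\in\F^M\times\F^d$, define
$\pi(s,s')=(x,x')$ by
\begin{equation}
y=s'+\xi(s),\qquad x=L_ys,\qquad x'=y+\xi(x).\label{eq:pi}
\end{equation}
A receiver computes $y=x'-\xi(x)$, then $s=L_y^{-1}x$, and then $s'=y-\xi(s)$.
So $\pi$ is a bijection. The messages themselves select the matrix, and its
index travels in masked form. The three rounds resemble the block cipher
constructions in \cite{nr}, but there is no key.

Here is the plan of the proof. Fix $s'$ and $x'$, and let $V,W\subseteq\F^M$.
For most $y$, the space $U_y=\{(s,x)\in V\times W:x=L_ys\}$ has the expected
size. We must show that $(\xi(s),\xi(x))$ takes the value prescribed by
Eq.~(\ref{eq:pi}) on nearly the expected fraction of $U_y$. Drawing a seed from
the source itself in this way follows \cite{grs,shaltiel}. There are two
obstacles. On $U_y$ the vectors $s$ and $x$ determine each other. Moreover,
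$U_y$ may have only polylogarithmic dimension, which is far below the range of
the low-error extractors cited above.

We take $\xi$ to be a function of a few short linear sketches of its input,
where the sketches are selected by quadratic polynomials in the input. These
polynomials need to have high rank only on the large spaces $V$ and $W$. The
family $L_y$ is designed so that enough of this rank survives on the small
space $U_y$, and so that all possible sketches of $s$ are independent there of
all possible sketches of $x$.

\subsection{Security analysis under the adaptive eavesdropping model}
\begin{theorem}\label{thm:sec}
Let $N=mn$, let $t$, $g$ and $\pi$ be as in Theorem~\ref{thm:main}, and let
$X=\pi(S)$. The following hold for every $1\le\mu\le n-1$, every adaptive Eve,
and every $a\times N$ matrix $A$ of rank $a$.
\begin{enumerate}
\item Let $a\le m(n-\mu)-g$. Let $AS$ have any distribution, and let $S$ be
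uniform given $AS$. Then, for every value $u$ of $AS$, the conditional
distribution of $Z$ is within total variation distance $q^{-t}$ of the uniform
distribution, and
\[
I(AS;Z)\le Nq^{-t}\log q.
\]
\item If $S$ is uniform, then for every $a$,
\begin{equation}
I(AS;Z)\le\bigl(\max\{0,\,a-m(n-\mu)+g\}+Nq^{-t}\bigr)\log q.\label{eq:rate}
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
In 1), the space $V=\{s:As=u\}$ has dimension $N-a\ge b+g\ge m$, and $W_z$ has
dimension $N-b\ge m$. Theorem~\ref{thm:main} gives
\[
\Pr[Z=z\mid AS=u]=\frac{|\pi(V)\cap W_z|}{|V|}\ge(1-q^{-t})q^{-b}
\]
for every $z$. So the conditional distribution is a mixture of the uniform
distribution, with weight $1-q^{-t}$, and some other distribution. This gives
the bound on total variation. By convexity, its divergence from the uniform
distribution is at most $q^{-t}b\log q$. The mutual information is at most the
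average of these divergences over $u$.

For 2), apply 1) to the first $\min\{a,m(n-\mu)-g\}$ rows of $A$ if this number
is positive. Each remaining row adds at most $\log q$. \qed

Fix $n$. The choice $t=\lceil\log_2^2(2N)\rceil$ gives $g=O(\log^9m)$ and
leakage $m^{-\omega(1)}$. Given $\gamma>0$, the choice $t=\lfloor cN\rfloor$
with a small $c=c(n,\gamma)>0$ gives $g\le\gamma m$ and leakage
$q^{-\Omega(m)}$. Also, a number of slots polynomial in $n$, $t$ and $1/\gamma$
suffices for $g\le\gamma m$.

\subsection{Security analysis under the non-adaptive eavesdropping model}
If Eve fixes $B$ before the transmission, small Fourier coefficients are
enough. Small bias has been used for secrecy by Dodis and Smith
\cite{dodissmith}, and the nonlinearity of field inversion is well known from
the design of block ciphers \cite{nyberg}.

\begin{theorem}\label{thm:inv}
Let $S$ be uniform on $\mathbf{F}_{q^N}$ and $X=S^{-1}$, where $0^{-1}=0$. For
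every $A$ of rank $a$ and every $B$ of rank $b=\mu m$,
\[
I(AS;BX)\le\log\bigl(1+9q^{a-m(n-\mu)}\bigr).
\]
\end{theorem}

\noindent\emph{Proof.}
Let $P$ be the distribution of $(AS,BX)$ on $\F^{a+b}$. Each nontrivial Fourier
coefficient of $P$ equals $\E\chi(\mathrm{Tr}(\alpha S+\alpha'S^{-1}))$ for
some $(\alpha,\alpha')\ne(0,0)$, where $\mathrm{Tr}$ is the trace to $\F$. By
Weil's bound for Kloosterman sums \cite[Theorem 5.45]{ln}, the sum over
$S\ne0$ has modulus at most $2q^{N/2}$. So the coefficient has modulus at most
$3q^{-N/2}$. Both marginals of $P$ are uniform. Jensen's inequality and
Parseval's identity now give
$I(AS;BX)\le\log(q^{a+b}\sum_vP(v)^2)\le\log(1+9q^{a+b-N})$. \qed

This argument does not extend to the adaptive model, in which a character of
$Z$ need not be a character of $X$.

\subsection{Capacity consideration of the proposed schemes}
\begin{theorem}\label{thm:conv}
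Let $\pi$ be any permutation of $\F^N$, let $S$ be uniform, and let $X=\pi(S)$.
Let $A$ have rank $a\ge1$.
\begin{enumerate}
\item Every $B$ of rank $b$ satisfies $I(AS;BX)\ge(a-m(n-\mu))\log q$.
\item If $a\le m(n-\mu)$, then some $B$ of rank $b$ satisfies
$I(AS;BX)\ge q^{a-m(n-\mu)}/(8q)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
Part 1) is essentially the converse in \cite{mh11}. It follows from
$H(AS\mid BX)\le H(X\mid BX)=(N-b)\log q$.

For 2), fix a $(b-1)\times N$ matrix $B'$ of full rank. If $I(AS;B'X)\ge1/4$,
any extension of $B'$ works. Otherwise the number $J$ of values taken by
$(AS,B'X)$ satisfies $J\ge\exp H(AS,B'X)\ge\frac34q^{a+b-1}$. Given such a
value, $X$ is uniform on a subset $\Omega$ of a coset of $\ker B'$. That coset
has $k=q^{N-b+1}$ points. Choose a last row $\beta$ uniformly outside the row
space of $B'$. Parseval's identity on the coset gives
\[
\E_\beta|\E_{x\in\Omega}\chi(\beta\cdot x)|^2=\frac{k/|\Omega|-1}{k-1}.
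\]
Given $B'X$ alone, $\beta\cdot X$ is uniform. Pinsker's inequality therefore
yields
\[
\E_\beta I(AS;\beta\cdot X\mid B'X)
\ge\frac12\sum_\Omega\frac{|\Omega|}{q^N}\cdot\frac{k/|\Omega|-1}{k-1}
=\frac{kJq^{-N}-1}{2(k-1)}
\ge\frac{\frac34q^a-1}{2k}\ge\frac{q^a}{8k}.
\]
Append to $B'$ a row $\beta$ that attains at least this average. \qed

So for $a\le m(n-\mu)$, the leakage of inversion, maximized over all $B$, is
within a factor $72q$ of that of the best precoder. In particular, no precoder
is perfectly secure in our models.

In the adaptive model, Eq.~(\ref{eq:rate}) exceeds the unavoidable leakage by
at most $g+1$ symbols, for all $A$ and $\mu$ at once. Take any rates $R_i\ge0$
with $\sum_iR_i\le n$, give $S_i$ the length $\lfloor mR_i\rfloor$, and fill
the rest of $S$ with random symbols. With $t=\lceil\log_2^2(2N)\rceil$, the
leakage about $(S_i:i\in\mathcal I)$ tends to
$\max\{0,\sum_{i\in\mathcal I}R_i-(n-\mu)\}$ symbols per slot for every
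$\mathcal I$. Hence the whole capacity region of \cite{mh11} is achieved
explicitly against adaptive eavesdroppers.

\section{Conclusion}\label{sec4}
We have replaced the random linear precoder of secure multiplex network coding
by one explicit permutation. It loses no rate, and for uniform messages it
stays secure when Eve knows it and adapts her linear observations. We have not
optimized the constant $C$, and the construction is meant as an asymptotic one.
We leave open whether an explicit precoder can attain the exponent of
Theorem~\ref{thm:inv} in the adaptive model.

\appendices
\section{Lemmas for Theorem \ref{thm:main}}\label{app:a}
Fix $N,n,t,\lambda$ as in Theorem~\ref{thm:main}, and note that $q^t\ge2N$.
Seeds are uniformly distributed. The constants $C_1,C_2$ and those in
$O(\cdot)$ are absolute. Put
\[
\sigma(\tau)=5\tau(\lambda^2+1).
\]

The first lemma adapts Trevisan's extractor \cite{trevisan}, with the weak
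designs of \cite{rrv}, to subspaces.

\begin{lemma}\label{lem:phi}
Let $1\le r\le k\le2N$ and $t\le\tau\le N$. There are explicit linear maps
$\Phi_w:\F^k\to\F^r$, $w\in\F^{\sigma(\tau)}$, with the following properties.
\begin{enumerate}
\item $\Pr_w[\Phi_wY\ne\F^r]\le q^{-2\tau}$ for every subspace $Y$ with
$\dim Y\ge15r+5\tau$.
\item If $r=\tau$, then $\Pr_w[\Phi_wv=0]\le2q^{-\tau}$ for every $v\ne0$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Put $u=\lceil r/\tau\rceil$. Divide $\{1,\dots,\lambda^2\}$ into $\lambda$
groups of size $\lambda$. Choose sets $J_1,\dots,J_u$, each containing one
element of every group, so that $\sum_{j<i}2^{|J_i\cap J_j|}\le3(i-1)$. For a
random $J_i$ each term has mean $(1+1/\lambda)^\lambda<3$. So the method of
conditional expectations finds the sets one after another.

The multilinear polynomials in $\lambda$ variables over
$\mathbf{F}_{q^{5\tau}}$ form an $\F$-space of dimension $5\tau2^\lambda\ge k$.
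Embed $\F^k$ linearly in it. Write the seed as
$(w_0,w_1,\dots,w_{\lambda^2})$ with entries in $\mathbf{F}_{q^{5\tau}}$. The
$i$-th output block $\varphi_i(f)$ consists of the first $\tau$ symbols of
$w_0f(w_{J_i})$. Let $\Phi_wf$ be the first $r$ symbols of
$(\varphi_1(f),\dots,\varphi_u(f))$.

Fix $i$, and fix the seed entries with index outside $J_i\cup\{0\}$. Then
$f(w_{J_j})$ is a multilinear polynomial in the entries indexed by
$J_i\cap J_j$. Let $Y_i$ consist of those $f\in Y$ for which this polynomial is
zero for all $j<i$. This imposes at most $15\tau(i-1)\le15r$ linear conditions,
so $\dim Y_i\ge5\tau$. For $0\ne\alpha\in\F^\tau$,
\[
\Pr[\alpha\cdot\varphi_i\text{ vanishes on }Y_i]
=\E_{w_0,w_{J_i}}\E_{f\in Y_i}\chi(\alpha\cdot\varphi_i(f))
=\Pr_{f,w_{J_i}}[f(w_{J_i})=0]\le(1+\lambda)q^{-5\tau}.
\]
The second equality comes from averaging over $w_0$, and the inequality from
the Schwartz--Zippel lemma. Since $u$ and $1+\lambda$ are at most
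$2N\le q^\tau$, the union bound over $i$ and $\alpha$ is at most $q^{-2\tau}$.
Outside that event, each $\varphi_i$ maps $Y_i$ onto $\F^\tau$ while the
earlier blocks vanish on $Y_i$. Hence $\Phi_wY=\F^r$.

For 2), a nonzero $f$ has $f(w_{J_1})=0$ with probability at most
$\lambda q^{-5\tau}\le q^{-\tau}$. Otherwise $\varphi_1(f)$ is uniform. \qed

The second lemma supplies the matrices $L_y$. Its part 2) carries the rank of a
quadratic polynomial from a large space down to a small one. It uses two
independent sources of small bias, in the spirit of \cite{bv}.

\begin{lemma}\label{lem:L}
Let $M\le N$, $t\le\tau\le M/1000$ and $d=C_2\tau\lambda^3$. There are explicit
invertible $M\times M$ matrices $L_y$, $y\in\F^d$, whose graphs
$\Gamma_y=\{(s,L_ys)\}$ satisfy the following for every subspace
$K\subseteq\F^{2M}$ with $\dim K\ge M+500\tau$.
\begin{enumerate}
\item $\Pr_y[K+\Gamma_y\ne\F^{2M}]\le6q^{-\tau}$.
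\item $\E_y\,q^{-\rank(\beta|K\cap\Gamma_y)}\le q^{-\rank\beta}+8q^{-\tau}$ for
every bilinear form $\beta$ on $K$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Let $P\subseteq\F^{2M}$ be the row space of a map $\Phi_w$ with parameters
$(r,\tau)$. Applying Lemma~\ref{lem:phi} to $Y^\perp$ gives
\begin{equation}
\codim Y\ge15r+5\tau\ \Longrightarrow\
\Pr[\dim(Y+P)\ne\dim Y+r]\le q^{-2\tau}.\label{eq:dual}
\end{equation}

Put $h=M-500\tau$. We generate $h$ rows in batches with independent seeds, as
in the repeated extraction of \cite{rrv}. When $h'$ rows remain to be
generated, the next batch has $r=\min\{h',\max\{\tau,\lfloor h'/15\rfloor\}\}$
rows. Then $15r+5\tau\le h'+20\tau$ and $r\ge h'/30$, and a batch with
$h'\le\tau$ is the last. So the number of batches is $O(\lambda)$, and it is
also at most $q^\tau$. Let $H_0$ be the span of all these rows. Using
Eq.~(\ref{eq:dual}) for each batch gives
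\begin{equation}
\codim Y\ge h+20\tau\ \Longrightarrow\
\Pr[\dim(Y+H_0)\ne\dim Y+h]\le q^{-\tau}.\label{eq:H0}
\end{equation}
Let $P_0,P_1,P_2$ be three further independent row spaces, each with parameters
$(22\tau,22\tau)$, and put $H=H_0+P_0+P_1+P_2$. The vector $y$ lists all the
seeds, padded to length $d$.

Let $Y$ be $\F^M\times0$ or $0\times\F^M$. By Eq.~(\ref{eq:H0}), $Y+H_0$ has
codimension $500\tau$, except with probability $q^{-\tau}$. Since
$500\tau-44\tau\ge20\cdot22\tau$, Eq.~(\ref{eq:dual}) applies to $P_0,P_1,P_2$
in turn. So $\dim(Y+H)=\dim Y+h+66\tau$, except with probability $2q^{-\tau}$.
As $\dim H\le h+66\tau$, this forces $Y\cap H=0$. If $H$ meets both of these
spaces trivially, it is the graph of an injective linear map on a subspace of
$\F^M$. We then extend this map to an invertible $L_y$ by Gaussian elimination.
Otherwise we let $L_y$ be the identity. Thus
\begin{equation}
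\Pr[H\not\subseteq\Gamma_y]\le4q^{-\tau}.\label{eq:graph}
\end{equation}

Now $\codim K\le h$. Apply Eq.~(\ref{eq:H0}) to a subspace of $K$ of
codimension exactly $h+20\tau$ in $\F^{2M}$. It shows that
$\dim(K+H_0)^\perp\le20\tau$, except with probability $q^{-\tau}$. By part 2)
of Lemma~\ref{lem:phi}, the probability that some nonzero vector of this space
is orthogonal to $P_0$ is then at most $2q^{20\tau-22\tau}\le q^{-\tau}$. Hence
\begin{equation}
\Pr[K+H_0+P_0\ne\F^{2M}]\le2q^{-\tau}.\label{eq:span}
\end{equation}
Eqs.~(\ref{eq:graph}) and (\ref{eq:span}) prove 1).

For 2), fix $H_0$ and $P_0$ with $K+H_0+P_0=\F^{2M}$. Choose a projection $\Pi$
of $\F^{2M}$ onto $K$ whose kernel lies in $H_0+P_0$. The form
$\beta'(v,v')=\beta(\Pi v,\Pi v')$ has the same rank as $\beta$. Both $\Pi P_1$
and $\Pi P_2$ lie in $K\cap H$. So whenever $H\subseteq\Gamma_y$,
\[
q^{-\rank(\beta|K\cap\Gamma_y)}
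\le\E_{p_1\in P_1,\,p_2\in P_2}\chi(\beta'(p_1,p_2)).
\]
The right side is nonnegative for all seeds. Average it over the seeds of $P_1$
and $P_2$. Then $p_1$ and $p_2$ are independent, and part 2) of
Lemma~\ref{lem:phi} gives $0\le\E\chi(v\cdot p_i)\le q^{-\tau}$ for every
$v\ne0$. With $v$ uniform on $\F^{2M}$, we get
\[
\E\chi(\beta'(p_1,p_2))\le\Pr[\beta'(p_1,\cdot)=0]+q^{-\tau}
=\E\chi(\beta'(p_1,v))+q^{-\tau}
\le\Pr[\beta'(\cdot,v)=0]+2q^{-\tau}.
\]
The last probability is $q^{-\rank\beta}$. Adding the probabilities in
Eqs.~(\ref{eq:graph}) and (\ref{eq:span}) proves 2). \qed

The third lemma combines the linear condenser of Li and Zhong \cite{lz24} with
the inner product. We include their argument because we need it over every
field. Quadratic polynomials are also central to the extractors of
\cite{lz26,dg}.

\begin{lemma}\label{lem:Q}
There is a power of two $R\le n^{C_1}$, depending only on $n$, such that the
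following holds for $N/2\le M\le N$ and $1\le p\le N/n^{C_1}$. There are
explicit quadratic maps $Q_1,\dots,Q_R:\F^M\to\F^p$ such that, for every
subspace $Y$ with $\dim Y\ge N/(2n)$, some index $j$ has this property: for all
$\alpha\ne0$, the polar form of $\alpha\cdot Q_j$ has rank at least
$N/n^{C_1}$ on $Y$.
\end{lemma}

\noindent\emph{Proof.}
With the constants of Theorem~\ref{thm:by}, fix $0<\gamma<1/2$ such that
$(1+\epsilon_0)(1-2\gamma)>1+\gamma+2D\gamma$. Let
$Y\subseteq\F^\ell\times\F^\ell$ have dimension at least $2\rho\ell$, where
$\rho\le1/2$, $\ell\ge\ell_0$ and $\gamma\rho\ell\ge1$. We claim that one of
the $D+2$ maps sending $(x_1,x_2)$ to $x_1$, to $x_2$ or to $x_1+\Lambda_ix_2$
has rank at least $(1+\gamma)\rho\ell$ on $Y$.

Suppose not. Then $Y_1=\{x:(x,0)\in Y\}$ and $Y_2=\{x:(0,x)\in Y\}$ have
dimension greater than $(1-\gamma)\rho\ell$, and each $Y_1+\Lambda_iY_2$ has
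dimension less than $(1+\gamma)\rho\ell$. Hence
$\dim\sum_i\Lambda_iY_2\le(1+\gamma+2D\gamma)\rho\ell$. This contradicts
Theorem~\ref{thm:by} applied to a subspace of $Y_2$ of dimension
$\lfloor(1-\gamma)\rho\ell\rfloor\ge(1-2\gamma)\rho\ell$.

Let $k=O(\log n)$ be the least integer with $(1+\gamma)^{k-1}\ge2n$. Pad $\F^M$
with zeros to a length at most $2N$ that is divisible by $2^{k+1}p$. The
relative dimension of the given subspace is at least $1/(4n)$. Apply the claim
$k$ times, each time with $\rho$ equal to the minimum of $1/2$ and the current
relative dimension. For large $C_1$, the padding is possible and the size
conditions hold, because $N\ge pn^{C_1}$. We obtain $(D+2)^k$ linear maps to
$\F^\ell$, where $\ell\ge N/2^{k+1}$ and $2p$ divides $\ell$. One of them sends
$Y$ onto a subspace of codimension at most $(1-\gamma)\ell/2$.

Compose each map with the inner product over $\mathbf{F}_{q^p}$ of the two
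halves of $\F^\ell$. Every nonzero component of this inner product has a
nondegenerate polar form. Restriction to a subspace lowers the rank by at most
twice the codimension, so the rank remains at least
$\gamma\ell\ge N/n^{C_1}$. Finally, repeat some maps to make their number a
power of two. \qed

The last lemma combines $R$ affine maps of which only one is known to be onto.
It uses pairwise merging as in Rao \cite{rao}, and polynomials of different
degrees as in Li \cite{li11}.

\begin{lemma}\label{lem:G}
Let $R$ be a power of two, $\kappa\ge t$ and $r=7200R\sigma(\kappa)$, and
assume $Rr\le N$. There is an explicit map $G:(\F^r)^R\to\F^\kappa$ with the
following property. Let $z_1,\dots,z_R$ be affine maps from an affine space $U$
to $\F^r$, one of which is onto. Then
\[
|\E_U\chi(\alpha\cdot G(z_1,\dots,z_R)+f)|\le q^{-\kappa}
\]
for every $\alpha\ne0$ and every polynomial $f$ on $U$ of degree at most two.
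\end{lemma}

\noindent\emph{Proof.}
Put $\sigma=\sigma(\kappa)$ and $\ell=400\sigma$, so that $r=18R\ell$. Let
$\Psi_w:\F^{Rr}\to\F^\ell$, $w\in\F^\sigma$, be given by Lemma~\ref{lem:phi}
with $\tau=\kappa$. For $u,u'\in\F^\ell$, let $\omega(u,u')\in\F^\sigma$ be the
sum of the length-$\sigma$ prefixes of $\mathrm{pr}_{2,200\sigma}(u)$ and
$\mathrm{pr}_{3,16\sigma}(u')$.

Suppose that $u$ and $u'$ are affine maps on an affine space and that one of
them is onto. Then every nontrivial character of $\omega(u,u')$ has mean of
modulus at most $2q^{-2\sigma}$. If $u'$ is onto, this is Eq.~(\ref{eq:prod})
with $\nu=3$. If $u$ is onto, expand the factor that depends on the first
$48\sigma$ symbols of $u'$ into $q^{48\sigma}$ characters. By
Eq.~(\ref{eq:prod}) with $\nu=2$, each contributes at most $2q^{-50\sigma}$.
So by Eq.~(\ref{eq:fourier}), every set $\mathcal B\subseteq\F^\sigma$ of
density at most $q^{-2\kappa}$ satisfies
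\begin{equation}
\Pr[\omega(u,u')\in\mathcal B]\le q^{-2\kappa}+2q^{-\sigma}\le3q^{-2\kappa}.
\label{eq:merge}
\end{equation}

Write $z=(z_1,\dots,z_R)$. Start with the list whose $i$-th entry $u_i$ is the
length-$\ell$ prefix of $z_i$. In one round, replace the list by the list of
half the length with entries $\Psi_{\omega(u_{2i-1},u_{2i})}z$. After
$\log_2R$ rounds one entry $u$ remains. Let $G(z)$ be the first $\kappa$
symbols of $\mathrm{pr}_{3,16\sigma}(u)$.

For a uniform point of $U$, reveal the lists one after another. Suppose that
the lists revealed so far confine the point to an affine subspace $U'$, on
which the entries of the current list are affine and one of them is onto. This
holds at the start. Revealing the current list splits $U'$ into cosets of a
single subspace $Y$. Fewer than $2R\ell$ symbols have been revealed in total.
So the linear part of $z$ maps $Y$ onto a space of dimension at least
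$r-2R\ell\ge15\ell+5\kappa$. Let $\mathcal B$ be the set of $w$ for which
$\Psi_w$ does not map this space onto $\F^\ell$. It has density at most
$q^{-2\kappa}$, and it is the same for all the cosets.

On each coset all the seeds $\omega(u_{2i-1},u_{2i})$ are constant, so the next
list is affine. By Eq.~(\ref{eq:merge}) on $U'$, the seed computed from the
pair containing the onto entry avoids $\mathcal B$, except with probability
$3q^{-2\kappa}$. When it does, the next list again has an entry that is onto.

So, except with probability $3q^{-2\kappa}\log_2R$, we end in an affine
subspace on which the last entry is affine and onto. There
Eq.~(\ref{eq:prod}) with $\nu=3$ bounds the mean by $2q^{-2\sigma}$. The total
is at most $(3\log_2R+2)q^{-2\kappa}\le Nq^{-2\kappa}\le q^{-\kappa}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:b}
If $g>N$, no pair $V,W$ satisfies the hypothesis. So assume $g\le N$.

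\emph{Parameters and construction.}
Take $R$ from Lemma~\ref{lem:Q}, and define in order
\begin{gather*}
p=\sigma(t),\qquad\tau=2Rp+4t,\qquad d=C_2\tau\lambda^3,\qquad M=N-d,\\
\kappa=2Rp+2d+2t,\qquad r=7200R\sigma(\kappa).
\end{gather*}
Each of $t,p,\tau,d,\kappa$ and $Rr$ is $O(R^3t\lambda^7)$. Choose $C$ so large
that each is at most $g/(1000n^{C_1+1})$. Then the size conditions of all four
lemmas hold, and
\begin{equation}
d\le\frac N{2n},\qquad15r+5t\le\frac N{2n},\qquad\tau\le\frac N{n^{C_1}},\qquad
d+2Rr+500\tau\le g.\label{eq:sizes}
\end{equation}
Take $\Phi_w:\F^M\to\F^r$, $w\in\F^p$, from Lemma~\ref{lem:phi} with $t$ in
place of $\tau$. Take $L_y$, $Q_i$ and $G$ from Lemmas~\ref{lem:L},
\ref{lem:Q} and \ref{lem:G}. Write $\mathbf Q=(Q_1,\dots,Q_R)$, and for
$\mathbf w=(w_1,\dots,w_R)$ write
$\Phi_{\mathbf w}s=(\Phi_{w_1}s,\dots,\Phi_{w_R}s)$. Define
\[
\xi(s)=\text{the first $d$ symbols of }G\bigl(\Phi_{\mathbf Q(s)}s\bigr),
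\]
and define $\pi$ by Eq.~(\ref{eq:pi}). Both $\pi$ and $\pi^{-1}$ are explicit.

\emph{Step 1: Reduction to slices.}
Cut the two given affine subspaces into slices according to their last $d$
coordinates. Both sides of Eq.~(\ref{eq:main}) are additive over pairs of
slices, and a nonempty slice loses at most $d$ dimensions. By
Eq.~(\ref{eq:sizes}), it suffices to treat $V\times\{s'\}$ and
$W\times\{x'\}$, where $V,W\subseteq\F^M$ are affine and
\[
\dim V,\ \dim W\ge\frac N{2n},\qquad\dim V+\dim W\ge M+2Rr+500\tau.
\]
Let $V_0$ and $W_0$ be their directions. Put $K=V_0\times W_0$ and
$U_y=(V\times W)\cap\Gamma_y$. By Eq.~(\ref{eq:pi}), the number to be bounded
from below is
\begin{equation}
\sum_{y\in\F^d}
\bigl|\{(s,x)\in U_y:\ \xi(s)=y-s',\ \xi(x)=x'-y\}\bigr|.\label{eq:count}
\end{equation}

\emph{Step 2: The sketches of $s$ and $x$ are independent.}
For $\mathbf w,\mathbf w'\in\F^{Rp}$, the space
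\[
K_{\mathbf w,\mathbf w'}
=(V_0\cap\ker\Phi_{\mathbf w})\times(W_0\cap\ker\Phi_{\mathbf w'})
\]
has dimension at least $M+500\tau$. Call $y$ \emph{regular} if
$K_{\mathbf w,\mathbf w'}+\Gamma_y=\F^{2M}$ for all $\mathbf w,\mathbf w'$. By
part 1) of Lemma~\ref{lem:L},
\begin{equation}
\Pr_y[y\text{ is not regular}]\le6q^{2Rp-\tau}=6q^{-4t}\le q^{-2t}.
\label{eq:reg}
\end{equation}
For regular $y$, the space $\Gamma_y$ contains exactly a $q^{-M}$ fraction of
every coset of $K_{\mathbf w,\mathbf w'}$. Hence $|U_y|=|V||W|q^{-M}$, and for
all fixed $\mathbf w,\mathbf w'$ the pair
$(\Phi_{\mathbf w}s,\Phi_{\mathbf w'}x)$ has the same distribution on $U_y$ as
on $V\times W$. In particular, its two components are independent.

\emph{Step 3: The quadratic maps select good sketches.}
Let $j$ and $j'$ be the indices given by Lemma~\ref{lem:Q} for $V_0$ and $W_0$.
Let $\mathcal B=\{w:\Phi_wV_0\ne\F^r\}$ and
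$\mathcal B'=\{w:\Phi_wW_0\ne\F^r\}$. By Lemma~\ref{lem:phi} and
Eq.~(\ref{eq:sizes}), both sets have density at most $q^{-2t}$. Call
$(\mathbf w,\mathbf w')$ \emph{good} if $w_j\notin\mathcal B$ and
$w'_{j'}\notin\mathcal B'$. For regular $y$, let $\eta_y$ be the fraction of
$(s,x)\in U_y$ for which $(\mathbf Q(s),\mathbf Q(x))$ is not good. For other
$y$ put $\eta_y=0$.

For $\alpha\ne0$, let $\beta_\alpha$ be the polar form of
$(s,x)\mapsto\alpha\cdot Q_j(s)$ on $K$. Its rank is at least
$N/n^{C_1}\ge\tau$. For regular $y$ the direction of $U_y$ is $K\cap\Gamma_y$,
so Eqs.~(\ref{eq:fourier}) and (\ref{eq:quad}) give
\[
\Pr_{U_y}[Q_j(s)\in\mathcal B]
\le q^{-2t}+\sum_{\alpha\ne0}q^{-\rank(\beta_\alpha|K\cap\Gamma_y)/2}.
\]
By part 2) of Lemma~\ref{lem:L} and Jensen's inequality, the mean of the right
side over all $y$ is at most $q^{-2t}+q^p(9q^{-\tau})^{1/2}\le4q^{-2t}$. The
same bound holds for $Q_{j'}(x)$ and $\mathcal B'$. Therefore
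\begin{equation}
\E_y\eta_y\le8q^{-2t}.\label{eq:eta}
\end{equation}

\emph{Step 4: The distribution of $(\xi(s),\xi(x))$.}
Fix a regular $y$ and a good pair $(\mathbf w,\mathbf w')$. Let $\mathcal E$ be
the event that $\mathbf Q(s)=\mathbf w$ and $\mathbf Q(x)=\mathbf w'$. We claim
that
\begin{equation}
\bigl|\E_{U_y}\mathbf 1_{\mathcal E}\,
\chi(\alpha\cdot\xi(s)+\alpha'\cdot\xi(x))\bigr|\le q^{-\kappa}
\quad\text{for }(\alpha,\alpha')\ne(0,0).\label{eq:claim}
\end{equation}
By symmetry assume $\alpha\ne0$, and pad $\alpha$ and $\alpha'$ with zeros to
length $\kappa$. On $\mathcal E$ the argument of $\chi$ equals
$\alpha\cdot G(\Phi_{\mathbf w}s)+\alpha'\cdot G(\Phi_{\mathbf w'}x)$, so we
may substitute this expression. Then write $\mathbf 1_{\mathcal E}$ as an
average of functions $\chi(f)$ with $\deg f\le2$.

Partition $U_y$ into affine subspaces according to the value of
$\Phi_{\mathbf w'}x$. On each part the term containing $\alpha'$ is constant.
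By Step 2 and because $w_j\notin\mathcal B$, the affine map $\Phi_{w_j}s$ sends
each part onto $\F^r$. So Lemma~\ref{lem:G} applies to each part and each $f$.
This proves Eq.~(\ref{eq:claim}).

By Fourier inversion on $\F^{2d}$, for all $c,c'\in\F^d$,
\[
\Pr_{U_y}[\mathcal E,\ \xi(s)=c,\ \xi(x)=c']
\ge q^{-2d}\Pr_{U_y}[\mathcal E]-q^{-\kappa}.
\]
Sum this over the at most $q^{2Rp}$ good pairs. By the choice of $\kappa$,
\begin{equation}
\Pr_{U_y}[\xi(s)=c,\ \xi(x)=c']\ge q^{-2d}(1-\eta_y-q^{-2t}).\label{eq:point}
\end{equation}

\emph{Step 5: Summation.}
Keep only the regular $y$ in Eq.~(\ref{eq:count}), and use
Eq.~(\ref{eq:point}) with $c=y-s'$ and $c'=x'-y$. By Eqs.~(\ref{eq:reg}) and
(\ref{eq:eta}), the sum is at least
\[
q^d\cdot|V||W|q^{-M}\cdot q^{-2d}\,(1-10q^{-2t})
=(1-10q^{-2t})\frac{|V||W|}{q^N}.
\]
Since $q^t\ge2N\ge10$, Eq.~(\ref{eq:main}) follows. \qed

\end{document}
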